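\documentclass[journal]{IEEEtran}
\usepackage{bm,cite,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\ns}{\mathrm{ns}}
\newcommand{\ws}{\mathrm{ws}}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\bt}{\bm\theta}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{IRS Assisted Broadband Aggregation: Sharp High-Load Limits of Node and Weight Selection in Balanced Independent Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the aggregation error can be in the node-selection and weight-selection frameworks of Zhang \emph{et al.} for broadband over-the-air federated learning. One intelligent reflecting surface (IRS) with $P$ elements serves $K$ nodes on $N$ sub-channels. We assume independent Rayleigh node links of balanced average quality, with variance spread over the direct path and the elements, and let the load $\alpha=KN/P$ tend to infinity. With all nodes active, the global optimum of the normalized error is asymptotic in probability to $\ln\min\{N,\alpha\}+2K/(P\ln\alpha)$. If also $K=o(P\ln\alpha)$, it equals $\ln(2\alpha/\ln\alpha)-2\gamma$ up to a vanishing additive term, where $\gamma$ is Euler's constant. We then find the first-order optimum of both frameworks when the discarded fraction of nodes or weight tends to a limit below one. If that limit is zero, weight selection gains at most a factor $3+o(1)$ over node selection, and the factor $3$ is attained. The lower bounds apply to every algorithm, and the matching upper bounds are existence results. Finally, when $K\ln N=o(N)$ and a nonvanishing fraction is retained, pairing sub-channels with an unoptimized IRS beats both optima by an unbounded factor.
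\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) requires a server to average the gradients of many edge nodes in every round. Over-the-air computation (AirComp) lets the multiple-access channel form this average, provided that each node inverts its own channel \cite{Zhu}. A node in a deep fade then dictates the noise level for all. Common remedies are to drop such nodes and to reshape the channels with an intelligent reflecting surface (IRS) \cite{Wang,Liu}.

Zhang, Xiao, Pang, Wang, and Poor \cite{Zhang} extended this design to broadband systems, where one phase vector must serve every node on every sub-channel. They also introduced weight selection, which attenuates weak nodes rather than dropping them. Their algorithm converges to a critical point of a penalized problem, and their simulations favor weight selection. This leaves two questions. How small an error could the best algorithm reach? How large can the advantage of weight selection be?

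\begin{table*}[t]
\centering
\caption{Closest results and their scope.}\label{T1}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Work} & \textbf{Setting} & \textbf{Selection} & \textbf{Guarantee}\\ \hline
\cite{Zhang} & Broadband IRS AirComp & Nodes and weights & Critical point\\ \hline
\cite{Chen} & Narrowband line-of-sight IRS AirComp & None & Achievable error of order $P^{-2}$\\ \hline
\cite{MZZ} & Negative spherical perceptron & None & Leading-order threshold\\ \hline
This work & Broadband Rayleigh IRS AirComp, $KN/P\to\infty$ & Nodes and weights & Global optimum with sharp constants\\ \hline
\end{tabular}
\end{table*}

Existing scaling laws concern other regimes. The squared power gain of an IRS was derived for one user in \cite{Wu}. Chen \emph{et al.} \cite{Chen} obtained an AirComp error of order $P^{-2}$ for $P$ elements and narrowband line-of-sight links. Narrowband AirComp without an IRS was analyzed in \cite{WLiu}. The closest mathematical precedent is the negative perceptron, whose threshold Montanari, Zhong, and Zhou \cite{MZZ} showed to contain a logarithmic factor missed by a volume heuristic. Like them, we prove existence by the second moment method. The picture of exponentially many nearly independent configurations comes from Derrida's random energy model \cite{Derrida}. The broadband problem differs in that each constraint sums $N$ inverse gains of infinite mean, and selection couples the constraints. To our knowledge, its optimum has not been determined before, even in order of magnitude. Table~\ref{T1} summarizes the comparison.

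Our contributions concern $K$ nodes, $N$ sub-channels, and a growing load $\alpha=KN/P$. The first needs only independent Rayleigh node links. The others also use the balance and spread conditions of Section~\ref{S2}.

1) For every monotone criterion, we show that an optimized IRS does essentially no better than the best of $\alpha^{(1+o(1))P/2}$ independent channel draws.

2) With all nodes active, the optimal normalized error is asymptotic to $\ln\min\{N,\alpha\}+2K/(P\ln\alpha)$. For $K=o(P\ln\alpha)$ we determine it up to a vanishing additive term.

3) We find the first-order optimum of both selection frameworks when the discarded fraction tends to a limit below one. If the limit is zero, the largest possible asymptotic gain of weight selection is exactly $3$, or $4.77$ dB.

4) For $K\ln N=o(N)$ and a nonvanishing retained fraction, a simple transceiver outside the two frameworks beats both optima by an unbounded factor.

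Section~\ref{S2} gives the model, and Section~\ref{S3} gives the two general theorems. Sections~\ref{S4} and~\ref{S5} apply them without and with selection. Section~\ref{S6} presents the pairing example, and Section~\ref{S7} concludes.

\section{System Model}\label{S2}
\subsection{Broadband Model Aggregation}
We use the transceiver of \cite{Zhang}. For a phase vector $\bt\in\mathbb T^P=\{\bt:|\theta_p|=1\ \forall p\}$, the channel of node $k$ on sub-channel $j$ is
\begin{equation*}
h_{k,j}(\bt)=h_{d,k,j}+\bm z_j^H\mathrm{diag}\{\bm h_{r,k,j}\}\bt .
\end{equation*}
Here $h_{d,k,j}$, $\bm h_{r,k,j}$, and $\bm z_j$ are the direct, node--IRS, and IRS--server links. Node $k$ sends real, centered gradient entries of mean square $\beta_{k,j}$ on sub-channel $j$. It scales them by $q_k/(m_jh_{k,j})$, where $q_k$ is its weight and $m_j$ is the receive factor. Its average power is at most one, and the complex noise has variance $1/\textsf{SNR}$.

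The objective is the largest mean-squared error (MSE) over the sub-channels, relative to the weighted average gradient. Raising every $|m_j|$ to the largest one preserves feasibility. Hence the best MSE for given $\bt$ and $\bm q$ is
\begin{equation*}
\frac{\max_k q_k^2c_k(\bt)}{\textsf{SNR}\,(\sum_kq_k)^2},\qquad
c_k(\bt)=\frac1N\sum_{j=1}^N\frac{\beta_{k,j}}{|h_{k,j}(\bt)|^2}.
\end{equation*}

\subsection{Node Selection and Weight Selection}
Fix an integer $0\le r<K$ and put $K_0=K-r$. Problems $\textsf P_3$ and $\textsf P_8$ of \cite{Zhang} are
\begin{equation*}
\min_{\bt,\bm q}\ \max_k q_k^2c_k(\bt)\quad\text{s.t.}\quad\sum_kq_k=K_0,
\end{equation*}
with $q_k\in\{0,1\}$ and $q_k\in[0,1]$, respectively, and $0\cdot\infty=0$. Denote their global optima by $\xi_\ns\ge\xi_\ws$, and their common value at $r=0$ by $\xi_{\rm all}$. Define
\begin{equation*}
\ell_\ns(u)=\bm 1\{u>1\},\qquad \ell_\ws(u)=(1-u^{-1/2})_+ .
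\end{equation*}
At objective level $t$, the largest admissible weight of node $k$ is $1-\ell(c_k/t)$. So, for either loss $\ell$ and its optimum $\xi_\ell$,
\begin{equation}\label{feas}
\xi_\ell\le t\iff \exists\bt:\ \sum_k\ell\big(c_k(\bt)/t\big)\le r .
\end{equation}

\subsection{Assumptions}
We treat the $\bm z_j$, the path losses, and the $\beta_{k,j}$ as given. Index the $M=KN$ links by $i=(k,j)$, and put $\theta_0=1$.

\begin{assumption}\label{A1}
\emph{The node links are Rayleigh and independent across nodes, sub-channels, and paths. That is, $h_i(\bt)=\sigma_i\sum_{p=0}^Pg_{i,p}\theta_p$, where $\sigma_i>0$, the $g_{i,p}\sim\mathcal{CN}(0,w_{i,p})$ are independent, and $\sum_pw_{i,p}=1$.}
\end{assumption}
\begin{assumption}\label{A2}
\emph{The ratios $\beta_i/\sigma_i^2$ are equal. We measure $c_k$ and $\xi_\ell$ in units of their common value.}
\end{assumption}
\begin{assumption}\label{A3}
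\emph{For a constant $C_0$, there are at most $C_0^P$ distinct profiles $(w_{i,0},\dots,w_{i,P})$, and each satisfies}
\begin{equation*}
\sum_{p=0}^Pw_{i,p}^2\le \frac{C_0}{P},\qquad\prod_{p=0}^P(Pw_{i,p})\ge C_0^{-P}.
\end{equation*}
\end{assumption}

Assumption~\ref{A3} is needed only for upper bounds. Assumptions~\ref{A2} and~\ref{A3} hold for every $P$ if the IRS--server link is line-of-sight, the $\beta_i$ are equal, and the path losses are fixed and common to all nodes.\footnote{Suppose instead that the entries of the $\bm z_j$ are i.i.d.\ unit-power Rician with a fixed factor, and $\ln^2(2N)=o(P)$. Apply Gaussian concentration to $\|\bm z_j\|_2$ and $\|\bm z_j\|_4$, and Markov's inequality to $\prod_p|z_{j,p}|^{-1}$. With probability tending to one, all $j$ then satisfy $\|\bm z_j\|_2^2\sim P$, $\|\bm z_j\|_4^4=O(P)$, and $\prod_p|z_{j,p}|^2\ge e^{-O(P)}$. Thus Assumption~\ref{A3} holds and Assumption~\ref{A2} holds up to $1+o(1)$, which suffices for the first-order laws.} If the ratios in Assumption~\ref{A2} differ, the optimum lies between the balanced optimum times the smallest ratio and times the largest.

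Throughout, we write
\begin{equation*}
\alpha=\frac{KN}{P},\qquad H=\frac P2\ln\alpha,\qquad B=\ln\min\{N,\alpha\}.
\end{equation*}
Limits are along any sequence of systems with $\alpha\to\infty$, so any one of $K,N,P$ may stay bounded. We write w.h.p.\ for ``with probability tending to one'' and $\op(1)$ for a term tending to zero in probability. Also, $\iota=\sqrt{-1}$, $\kappa=\ln^{-2}\alpha$, and $\gamma$ is Euler's constant.

\section{Limits of IRS Phase Optimization}\label{S3}
Let $y_i(\bt)=|h_i(\bt)|^2/\sigma_i^2$. For fixed $\bt$, the vector $\bm y(\bt)$ is distributed as a vector $\bm y$ of independent unit exponentials. Under Assumption~\ref{A2}, $\bm c(\bt)$ is then distributed as a vector $\bm c$ of $K$ independent copies of $c=N^{-1}\sum_{j=1}^N1/y_j$.

\subsection{A Converse for Every Monotone Criterion}
A set is increasing if raising any coordinate preserves membership.

\begin{theorem}\label{conv}
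\emph{Suppose that Assumption~\ref{A1} holds. There are absolute constants $C,\alpha_0$ such that, for $\alpha\ge\alpha_0$ and every closed increasing $\mathcal A\subseteq[0,\infty)^M$,}
\begin{align*}
&\Pr\{\exists\bt:\bm y(\bt)\in\mathcal A\}\\
&\qquad\le(C\alpha\ln^4\alpha)^{P/2}\Pr\{(1+\kappa)\bm y\in\mathcal A\}+1/\alpha .
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{Pconv}.
\end{IEEEproof}

The prefactor is $e^{(1+o(1))H}$. Under Assumption~\ref{A2} we use the theorem as follows. For a closed decreasing set $\mathcal D\subseteq[0,\infty]^K$ and a fixed $\eps>0$,
\begin{align}
&\Pr\{\bm c\in\mathcal D\}\le e^{-(1+\eps)H}\nonumber\\
&\quad\Longrightarrow\ \text{w.h.p., }(1+\kappa)\bm c(\bt)\notin\mathcal D\ \text{ for all }\bt.\label{rule}
\end{align}

\subsection{A Matching Existence Theorem}
The exponent $H$ is attainable for the node costs. They are governed by deep fades, which a very small change of $\bt$ nearly resamples.

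\begin{theorem}\label{ach}
\emph{Suppose that Assumptions~\ref{A1}--\ref{A3} hold, and fix $\eps>0$. Let $\varphi:[0,\infty)\to[0,1]$ have Lipschitz constant $O(H/K)$, with $\bar\varphi=\E\varphi(c)$ bounded away from zero. Put $W(\bm x)=\prod_k(\varphi(x_k)/\bar\varphi)$. Let $\mathcal B\subseteq[0,\infty)^K$ be a Borel set with}
\begin{equation*}
\E[W(\bm c)\bm 1_{\mathcal B}(\bm c)]\to1,\qquad \sup\nolimits_{\mathcal B}W\le e^{(1-\eps)H}.
\end{equation*}
\emph{Then, w.h.p., $\bm c(\bt)\in\mathcal B$ for some $\bt$.}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{Pach}.
\end{IEEEproof}

Here $\varphi$ and $\mathcal B$ may vary along the sequence. To apply both theorems, we need standard heavy-tail estimates in a form that is uniform in $N$.

\begin{lemma}\label{tail}
\emph{Uniformly in $N\ge1$, as $x\to\infty$,}
\begin{align}
\Pr\{c>\ln N+x\}&=(1+o(1))/x,\label{right}\\
\Pr\{c\le x\}&\le\exp\big(-(1-o(1))Ne^{-x-2\gamma}\big).\label{left}
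\end{align}
\emph{Moreover, as $s\downarrow0$,}
\begin{equation}\label{lap}
\ln\E e^{-s/y_1}=s\ln s+(2\gamma-1)s+O(s^2\ln^2s).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{Ptail}.
\end{IEEEproof}

\section{Optimal Error With All Nodes Active}\label{S4}
\begin{theorem}\label{second}
\emph{Suppose that Assumptions~\ref{A1}--\ref{A3} hold, $\alpha\to\infty$, and $K=o(P\ln\alpha)$. Then}
\begin{equation*}
\xi_{\rm all}=\ln\alpha-\ln\ln\alpha+\ln2-2\gamma+\op(1).
\end{equation*}
\emph{The lower bound holds without the restriction on $K$.}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{Psecond}.
\end{IEEEproof}

Channel inversion in Rayleigh fading needs infinite mean power \cite{GV}. Theorem~\ref{second} measures how much of this divergence an IRS can remove. The remaining logarithm affects almost every node, as the next lemma shows.

\begin{lemma}\label{bulk}
\emph{Suppose that Assumptions~\ref{A1} and~\ref{A2} hold, $\alpha,N\to\infty$, and $K_0/K$ is bounded away from zero. Then}
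\begin{equation*}
\xi_\ns\ge(1-\op(1))B,\quad \xi_\ws\ge(1-\op(1))(K_0/K)^2B.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Fix a small $\eps>0$ and let $U=\max\{K,P\}$. Then $KNe^{-B}=U$ and $H\le U(B+1)$. By \eqref{left}, the probability that at least $\eps K$ entries of $\bm c$ are at most $(1-\eps)B$ is bounded by
\begin{equation*}
2^K\exp\big(-(1-o(1))\eps Ue^{\eps B-2\gamma}\big).
\end{equation*}
This is eventually below $e^{-2H}$, because $B\to\infty$. By \eqref{rule}, w.h.p.\ every $\bt$ leaves fewer than $\eps K$ nodes with cost at most $t=(1-\eps)B/(1+\kappa)$. Hence $\xi_\ns\ge t$ and $K_0\le\eps K+K\sqrt{\xi_\ws/t}$. Let $\eps\downarrow0$.
\end{IEEEproof}

\section{Node Selection Versus Weight Selection}\label{S5}
\subsection{Discarding a Vanishing Fraction}
For $t>B$ and $a\ge0$, define the deterministic quantities
\begin{align}
G_t(a)&=K\int_t^\infty\frac{1-e^{-a\ell(x/t)}}{(x-B)^2}\,dx,\nonumber\\
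\tau_\ell&=\inf\{t>B:\ G_t(a)\le H+ar\ \ \forall a\ge0\}.\label{tau}
\end{align}
Substituting $x=tv$ and using $utv-B\ge u(tv-B)$ gives
\begin{equation}\label{scale}
G_{ut}(a)\le G_t(a)/u\qquad(u\ge1).
\end{equation}
In particular, the condition in \eqref{tau} holds for every $t>\tau_\ell$.

\begin{theorem}\label{main}
\emph{Suppose that Assumptions~\ref{A1}--\ref{A3} hold, $\alpha\to\infty$, and $r=o(K)$. Then}
\begin{equation*}
\xi_\ns=(1+\op(1))\tau_\ns,\qquad \xi_\ws=(1+\op(1))\tau_\ws .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{Pmain}.
\end{IEEEproof}

\begin{proposition}\label{expl}
\emph{The thresholds have the following properties.}

\emph{(a) $\tau_\ns=B+K/\lambda$, where $\lambda\ge r$ solves}
\begin{equation*}
\lambda-r-r\ln(\lambda/r)=H,
\end{equation*}
\emph{with $\lambda=H$ if $r=0$. Also, $H+r\le\lambda\le1.6(H+r)$.}

\emph{(b) $\tau_\ns/3\le\tau_\ws\le\tau_\ns$.}

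\emph{(c) If $r=o(H)$, then $\tau_\ws\sim\tau_\ns\sim B+K/H$.}

\emph{(d) If $H=o(r)$ and $rB=o(K)$, then $\tau_\ns\sim K/r$ and $\tau_\ws\sim K/(3r)$.}
\end{proposition}
\begin{IEEEproof}
(a) For node selection, $G_t(a)=v(1-e^{-a})$ with $v=K/(t-B)$. The supremum of $G_t(a)-ar$ is $v-r-r\ln(v/r)$ if $v\ge r$, and zero otherwise. This gives the formula and $\lambda\ge H+r$. Taking $a=1$ gives the upper bound on $\lambda$.

(b) The upper bound follows from $\ell_\ws\le\ell_\ns$. Expanding $(x-B)^{-2}$ in powers of $B/x$ gives
\begin{equation}\label{series}
\int_t^\infty\frac{1-\sqrt{t/x}}{(x-B)^2}\,dx=\frac1t\sum_{n\ge0}\frac{(B/t)^n}{2n+3}\ge\frac1{3t-B},
\end{equation}
since $2n+3\le3^{n+1}$. By concavity, $1-e^{-a\ell}\ge(1-e^{-a})\ell$. So every $t>\tau_\ws$ satisfies $(1-e^{-a})K/(3t-B)\le H+ar$ for all $a$. As in (a), this forces $K/(3t-B)\le\lambda$, that is, $3t\ge\tau_\ns$.

(c) For $t>\tau_\ws$ and fixed $u>1$, restricting the integral to $x\ge ut$ gives
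\begin{equation*}
(1-e^{-a\ell_\ws(u)})K/(ut-B)\le H+ar .
\end{equation*}
Choose $a\to\infty$ with $ar=o(H)$. Then $u\tau_\ws\ge B+(1-o(1))K/H$, while $\tau_\ns\le B+K/H$. Let $u\downarrow1$.

(d) Here $\lambda\sim r$, so $\tau_\ns\sim K/r$. At $t=(1+\eps)K/(3r)$ we have $B/t\to0$. The equality in \eqref{series} gives $G_t(a)\le(1+o(1))aK/(3t)\le ar$. Thus $\tau_\ws\le t$, and (b) gives the matching bound.
\end{IEEEproof}

We draw three consequences under the hypotheses of Theorem~\ref{main}. First, taking $r=0$ gives
\begin{equation*}
\xi_{\rm all}=(1+\op(1))\Big(\ln\min\{N,\alpha\}+\frac{2K}{P\ln\alpha}\Big).
\end{equation*}
With fixed path losses, the unit $\beta_i/\sigma_i^2$ is of order $1/P$. Only the second term therefore carries the squared gain $P^{-2}$. When $K=o(P\ln^2\alpha)$, the first term dominates and the unnormalized optimum is of order $(\ln\alpha)/P$.

Second, both optima are of order $B+K/(r+H)$. In this sense one IRS element is worth on the order of $\ln\alpha$ discarded nodes.

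Third, the gain of weight selection satisfies
\begin{equation*}
1\le\xi_\ns/\xi_\ws\le3+\op(1).
\end{equation*}
The ratio tends to $3$ in case (d), for example when $P$ is fixed, $N=K$, and $r=\lfloor\sqrt K\rfloor$. It tends to $1$ when $r=o(P\ln\alpha)$. A sufficiently large optimized IRS thus removes the advantage.

\subsection{Discarding a Fixed Fraction}
\begin{theorem}\label{frac}
\emph{Suppose that Assumptions~\ref{A1}--\ref{A3} hold, $\alpha\to\infty$, and $r/K\to\nu\in(0,1)$.}

\emph{(a) If $N\to\infty$, then $\xi_\ns/B\to1$ and $\xi_\ws/B\to(1-\nu)^2$ in probability.}

\emph{(b) If $N$ is fixed, then $\xi_\ell$ converges in probability to the root $t_\ell$ of $\E\ell(c/t)=\nu$. Any fixed $\bt$ attains this limit.}
\end{theorem}
\begin{IEEEproof}
(a) Lemma~\ref{bulk} gives the lower bounds. Apply Theorem~\ref{main} with $r'=\lfloor K/\sqrt B\rfloor$, for which $\tau_\ns\le B+\sqrt B$. Some $\bt$ then gives $K-r'$ nodes a cost of at most $(1+\op(1))B$. Either select $K_0$ of them, or give each the weight $K_0/(K-r')$.

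(b) The function $\E\ell(c/t)$ decreases continuously and strictly from $1$ to $0$. Also, $H=o(K)$. For $t<t_\ell$, Hoeffding's inequality gives $\Pr\{\sum_k\ell(c_k/t)\le r\}\le e^{-\Omega(K)}$, so \eqref{rule} applies. For $t>t_\ell$, the law of large numbers gives the inequality in \eqref{feas} at any fixed $\bt$.
\end{IEEEproof}

\section{An Unbounded Gain Outside Both Frameworks}\label{S6}
Both frameworks send one real entry per complex sub-channel use. The spare dimension can provide diversity. The following example combines two standard devices, in-phase/quadrature packing and maximum-ratio transmission.

Let $N$ be even, let $\beta_i=\sigma_i^2=1$, and fix any $\bt$. Partition the sub-channels into pairs. On the pair $\{1,2\}$, node $k$ packs its two real entries into one complex symbol $s_k$ and sends
\begin{equation*}
\frac{\overline{h_{k,j}}\,s_k}{m(y_{k,1}+y_{k,2})}\quad\text{on sub-channel }j=1,2.
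\end{equation*}
The other pairs are treated alike. The server adds the two outputs and multiplies by $m/K$. This gives an unbiased average of all nodes, with MSE $m^2/(\textsf{SNR}\,K^2)$ per real entry. It uses the same time and bandwidth as before.

\begin{proposition}\label{pair}
\emph{Suppose that Assumption~\ref{A1} holds, $N\to\infty$, and $K\ln N=o(N)$. The smallest $m$ meeting all power constraints satisfies $m^2=1+\op(1)$.}
\end{proposition}
\begin{IEEEproof}
This $m^2$ is the maximum over $k$ of an average of $N/2$ independent copies of $V=1/(y_1+y_2)$. The density of $V$ is $v^{-3}e^{-1/v}$, so $\E V=1$. The probability that any copy exceeds $N$ is at most $K/(4N)$. The variable $V\bm 1\{V\le N\}$ has mean $1-O(1/N)$ and variance at most $1+\ln N$. By Chebyshev's inequality, some truncated average deviates from its mean by more than $\eps$ with probability at most $2K(1+\ln N)/(N\eps^2)\to0$.
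\end{IEEEproof}

Suppose also that $\alpha\to\infty$ and $K_0/K$ is bounded away from zero. By Lemma~\ref{bulk}, either framework has MSE at least $(1-\op(1))B/(2\,\textsf{SNR}\,K^2)$, even after the imaginary noise is discarded. Pairing therefore gains a factor of at least $(1-\op(1))B/2\to\infty$.

\section{Conclusions}\label{S7}
We have determined the global optima of the two designs of \cite{Zhang} for balanced, independent Rayleigh links at growing load. When a vanishing fraction is discarded, the error consists of a logarithmic broadband term and a straggler term, and weight selection gains at most a factor of three. The sharp laws are asymptotic, and we make no numerical claim at moderate loads such as the value $\alpha=10$ simulated in \cite{Zhang}. They measure aggregation noise rather than test accuracy. Correlated sub-channels, and efficient algorithms that reach the optima, remain open.

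\appendices
\section{}\label{Pconv}
We prove Theorem~\ref{conv} by showing that one successful phase vector creates a large set of nearly successful ones.

Let $J=\lceil3\ln\alpha\rceil$ and $\Gamma_i=\sum_p|g_{i,p}|^2$. Each $\Gamma_i$ is a convex combination of unit exponentials, so $\E\Gamma_i^J\le J!\le J^J$. The event $\mathcal G=\{\sum_i\Gamma_i^J\le\alpha MJ^J\}$ thus fails with probability at most $1/\alpha$.

Fix channels in $\mathcal G$ and a $\bt$ with $\bm y(\bt)\in\mathcal A$. Let $\theta'_p=\theta_pe^{\iota x_p}$ for $p\ge1$, with independent $x_p$ uniform on $[-\delta,\delta]$ and $\delta\le1$. Put $\mu=\sin\delta/\delta$ and
\begin{align*}
\Delta_i&=\big(h_i(\bt')-\mu h_i(\bt)\big)/\sigma_i\\
&=(1-\mu)g_{i,0}+\sum_{p\ge1}g_{i,p}\theta_p(e^{\iota x_p}-\mu).
\end{align*}
We have $1-\mu\le\delta^2/6$. The terms of the sum are independent, centered, and bounded by $2\delta|g_{i,p}|$. Hoeffding's inequality for the real and imaginary parts gives
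\begin{equation*}
\E_x|\Delta_i|^{2J}\le(C_1J\delta^2\Gamma_i)^J
\end{equation*}
with an absolute constant $C_1\ge1$. Choose $\delta^2=\kappa/(eC_1J^2\alpha)$ and set $n_i=\lfloor\alpha|\Delta_i|^2/\kappa\rfloor$. Since $\lfloor u\rfloor\le u^J$,
\begin{equation*}
\E_x\sum_in_i\le\alpha Me^{-J}\le P/\alpha .
\end{equation*}
With probability at least $1/2$ over $\bm x$, the vector $\bm n$ therefore lies in the deterministic set
\begin{equation*}
\mathcal I=\{\bm n\in\mathbb Z_{\ge0}^M:\|\bm n\|_1\le2P/\alpha\}.
\end{equation*}
Summing $\alpha^{-\|\bm n\|_1}$ over all of $\mathbb Z_{\ge0}^M$ shows that
\begin{equation*}
|\mathcal I|\le\alpha^{2P/\alpha}(1-1/\alpha)^{-M}\le e^{3P}.
\end{equation*}

Next, $\mu^2y_i(\bt)\le(1+\kappa/2)(y_i(\bt')+2|\Delta_i|^2/\kappa)$. For large $\alpha$ this gives, coordinatewise,
\begin{equation*}
\bm y(\bt)\le(1+\kappa)\big(\bm y(\bt')+\bm v(\bm n)\big),\quad v_i(\bm n)=\frac{2(n_i+1)}{\alpha}.
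\end{equation*}
For any channel realization, let $\mathcal U$ be the set of $\bt'\in\mathbb T^P$ such that $(1+\kappa)(\bm y(\bt')+\bm v(\bm n))\in\mathcal A$ for some $\bm n\in\mathcal I$. Since $\mathcal A$ is increasing, its normalized Haar measure satisfies $|\mathcal U|\ge\frac12(\delta/\pi)^P$ whenever $\mathcal G$ holds and a successful $\bt$ exists.

For fixed $\bm v\ge0$, the density of $\bm y+\bm v$ is at most $e^{\|\bm v\|_1}$ times that of $\bm y$. Since $\|\bm v(\bm n)\|_1\le3P$ on $\mathcal I$, Fubini's theorem gives
\begin{equation*}
\E|\mathcal U|\le e^{6P}\Pr\{(1+\kappa)\bm y\in\mathcal A\}.
\end{equation*}
Markov's inequality and $\delta^{-2}=O(\alpha\ln^4\alpha)$ finish the proof.

\section{}\label{Pach}
We prove Theorem~\ref{ach}, starting with a decorrelation estimate.

\begin{lemma}\label{cov}
\emph{Let $(g_j,g'_j)$, $j\le N$, be independent pairs of jointly circular $\mathcal{CN}(0,1)$ variables with correlations $|\rho_j|<1$. Put $y_j=|g_j|^2$ and $y_j'=|g_j'|^2$. Let $F(\bm y)=\varphi(N^{-1}\sum_j1/y_j)$, where $0\le\varphi\le1$ is $(Ns)$-Lipschitz and $0<s\le1$. With $\Phi=s(3+\ln(1/s))$,}
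\begin{equation*}
\mathrm{Cov}\big(F(\bm y),F(\bm y')\big)\le\Phi^2\sum_j\frac{|\rho_j|^2}{1-|\rho_j|^2}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The Laguerre polynomials $L_n$ form an orthonormal basis for the unit exponential law. We use two classical facts. The first is $|L_n(y)|\le e^{y/2}$ for $y\ge0$ \cite[Sec.~18.14]{DLMF}. The second is the Hille--Hardy identity in Kibble's form \cite{Kibble}:
\begin{equation*}
\E[L_n(y_j)L_{n'}(y'_j)]=\bm 1\{n=n'\}|\rho_j|^{2n}.
\end{equation*}
If $\hat F(\bm n)$ are the coefficients of $F$ in the product basis, the covariance equals
\begin{equation}\label{expand}
\sum_{\bm n\ne\bm 0}\hat F(\bm n)^2\prod_j|\rho_j|^{2n_j}
\le\sum_j\sum_{n\ge1}|\rho_j|^{2n}\!\!\sum_{\bm n:\,n_j=n}\!\!\hat F(\bm n)^2 .
\end{equation}
Fix all coordinates except $y_j$. Then $F$ differs from its limit at $y_j=\infty$ by at most $\min\{1,s/y_j\}$. For $n\ge1$, $L_n$ is orthogonal to constants, so
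\begin{equation*}
\Big|\int_0^\infty\!\! FL_ne^{-y_j}dy_j\Big|\le\int_0^\infty\!\!\min\{1,s/y\}e^{-y/2}dy\le\Phi .
\end{equation*}
By Parseval's identity in the other coordinates, the innermost sum in \eqref{expand} is at most $\Phi^2$. Summing over $n$ proves the lemma.
\end{IEEEproof}

Let $Z=\int_{\mathbb T^P}(W\bm 1_{\mathcal B})(\bm c(\bt))\,d\bt$, with normalized Haar measure. Then $\E Z\to1$. Since $\Pr\{Z>0\}\ge(\E Z)^2/\E Z^2$, it suffices to prove $\E Z^2\le1+o(1)$.

For independent uniform $\bt,\bt'$, link $i$ has correlation $\rho_i=\sum_pw_{i,p}e^{\iota x_p}$, where $x_0=0$ and $x_1,\dots,x_P$ are independent uniform angles. Put $d^2=(\ln^5\alpha)/\alpha$. Call the pair \emph{near} if $1-|\rho_i|^2<d^2$ for some $i$, and \emph{far} otherwise.

\emph{Near pairs.} We have
\begin{equation*}
1-|\rho_i|^2=\sum_{p'}w_{i,p'}\sum_pw_{i,p}\big(1-\cos(x_p-x_{p'})\big).
\end{equation*}
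For a near pair, some inner sum is thus below $d^2$. For fixed $p'$, the $P$ differences $x_p-x_{p'}$ with $p\ne p'$ are independent and uniform. A uniform angle satisfies $\E e^{-u(1-\cos x)}\le u^{-1/2}$, because $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. By Chernoff's bound with parameter $P/d^2$, a given inner sum is below $d^2$ with probability at most
\begin{equation*}
e^Pd^P\prod_{p\ne p'}(Pw_{i,p})^{-1/2}\le e^Pd^P(PC_0^P)^{1/2}.
\end{equation*}
Take a union over $p'$ and the at most $C_0^P$ profiles. The near pairs have measure at most $e^{O(P)}d^P=e^{-(1-o(1))H}$. On them, bound one factor $W\bm 1_{\mathcal B}$ by $e^{(1-\eps)H}$ and use $\E W=1$ for the other. They contribute $o(1)$ to $\E Z^2$.

\emph{Far pairs.} The Lipschitz hypothesis lets us apply Lemma~\ref{cov} with $s$ a constant multiple of $(\ln\alpha)/\alpha$. Then $\Phi=O((\ln^2\alpha)/\alpha)$. The nodes are independent, so for each far pair
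\begin{equation*}
\E[W(\bm c(\bt))W(\bm c(\bt'))]\le\exp\Big(\frac{\zeta P}{M}\sum_i|\rho_i|^2\Big),
\end{equation*}
where $\zeta=\alpha\Phi^2/(\bar\varphi d)^2=O(1/\ln\alpha)$. By Jensen's inequality, the average of the right side over all pairs is at most $\max_i\E_x\exp(\zeta P|\rho_i|^2)$. Assumption~\ref{A3} gives $\sum_{p=0}^Pw_{i,p}^2\le C_0/P$. By Hoeffding's inequality, $P|\rho_i|^2$ therefore has an exponential tail with constants depending only on $C_0$. Since $\zeta\to0$, the far pairs contribute at most $1+o(1)$.

\section{}\label{Ptail}
We prove Lemma~\ref{tail}. The variable $X_j=1/y_j$ has density $u^{-2}e^{-1/u}$. For $T\ge1$, it follows that $\Pr\{X_j>T\}\le1/T$, and that $X_j\bm 1\{X_j\le T\}$ has mean $\ln T+O(1)$ and second moment at most $T$.

Take $T=Nx^{2/3}$. The average of the truncated variables has mean $\ln N+O(\ln x)$ and variance at most $x^{2/3}$. It deviates from its mean by more than $x^{8/9}$ with probability at most $x^{-10/9}$. Two or more $X_j$ exceed $T$ with probability at most $x^{-4/3}$. Outside these events,
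\begin{equation*}
c=\ln N+\max_jX_j/N+O(x^{8/9}).
\end{equation*}
Since $\Pr\{\max_jX_j/N>u\}=1-e^{-1/u}$ exactly, \eqref{right} follows.

Next, $\E e^{-sX_1}=2\sqrt s\,\mathsf K_1(2\sqrt s)$, where $\mathsf K_1$ is the modified Bessel function. Its series \cite[Secs.~10.31--10.32]{DLMF} gives
\begin{equation*}
\E e^{-sX_1}=1+s\ln s+(2\gamma-1)s+O(s^2|\ln s|),
\end{equation*}
and hence \eqref{lap}. Finally, $\Pr\{c\le x\}\le(e^{sx}\E e^{-sX_1})^N$. The choice $s=e^{-x-2\gamma}$ gives \eqref{left}.

\section{}\label{Psecond}
We prove Theorem~\ref{second}. Its claimed value is $t^\star=\ln(M/H)-2\gamma$. Fix $\eps\in(0,1)$.

\emph{Lower bound.} By \eqref{left},
\begin{equation*}
\Pr\{\max\nolimits_kc_k\le t^\star-\eps\}\le\exp\big(-(1-o(1))e^\eps H\big).
\end{equation*}
By \eqref{rule}, w.h.p.\ $\xi_{\rm all}\ge(t^\star-\eps)/(1+\kappa)=t^\star-\eps-o(1)$.

\emph{Upper bound.} We split each node into virtual nodes. Let $u=4/\eps^2$ and
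\begin{equation*}
D=\Big\lfloor\frac{H}{(1+3\eps)uK}\Big\rfloor,\quad N'=\lceil N/D\rceil,\quad K'=DK.
\end{equation*}
Then $D\to\infty$, $D/N=O((\ln\alpha)/\alpha)$, and $N'/u\sim(1+3\eps)M/H\to\infty$. Give each node $DN'-N<D$ independent dummy sub-channels with an existing profile. Split it into $D$ virtual nodes with $N'$ sub-channels each. Every original cost is at most $1+D/N$ times the largest virtual cost. The virtual system satisfies Assumptions~\ref{A1}--\ref{A3}, with load $\alpha'\sim\alpha$ and exponent $H'\sim H$.

Let $c'$ be a virtual cost at fixed $\bt$, and put $V=c'-\ln N'$. By \eqref{lap}, for every fixed $v>0$,
\begin{equation*}
\ln\E e^{-vV}\to\psi(v)=v\ln v+(2\gamma-1)v .
\end{equation*}
Tilt the law of $V$ by $e^{-uV}$. The tilted moment generating functions converge near zero, so the tilted moments converge. The mean tends to $-\psi'(u)=-\ln u-2\gamma$, and the variance tends to $1/u$. The event $|V+\ln u+2\gamma|\le\eps$ thus has tilted probability at least $3/4-o(1)$. Undoing the tilt, with $t_1=\ln(N'/u)-2\gamma+\eps$, we eventually get
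\begin{equation*}
\Pr\{c'\le t_1\}\ge\tfrac12e^{-(1+\eps)u}\ge e^{-(1+2\eps)u}.
\end{equation*}

Let $\varphi$ equal one up to $t_1$ and fall linearly to zero at $t_1+\eps$. Its Lipschitz constant is $1/\eps=O(H'/K')$. Also, $\bar\varphi\ge e^{-(1+2\eps)u}$, so $\ln W\le(1+2\eps)H/(1+3\eps)$. Apply Theorem~\ref{ach} to the virtual system with $\mathcal B=[0,t_1+\eps]^{K'}$. W.h.p.,
\begin{equation*}
\xi_{\rm all}\le(1+D/N)(t_1+\eps)\le t^\star+5\eps+o(1).
\end{equation*}

\section{}\label{Pmain}
We prove Theorem~\ref{main}. Fix either loss $\ell$ and $\eps\in(0,1)$, and write $\tau=\tau_\ell$. Proposition~\ref{expl}, whose proof is purely deterministic, gives
\begin{equation}\label{taulow}
\tau\ge\max\Big\{B,\ \frac{K}{5(H+r)}\Big\}\to\infty .
\end{equation}
Indeed, if $B$ stays bounded then so does $N$, and then $H=o(K)$. It suffices to treat subsequences on which one of the cases below holds throughout.

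\subsection{Lower Bound}
If $\tau\le(1+\eps)^3B$, then $N\to\infty$. Lemma~\ref{bulk} gives $\xi_\ell\ge(1-\op(1))\tau/(1+\eps)^3$.

Otherwise, put $t=\tau/(1+\eps)^2>(1+\eps)B$, so that $t-B\to\infty$. The condition in \eqref{tau} fails at $(1+\eps)t$. By \eqref{scale}, some $a\ge0$ therefore satisfies $G_t(a)\ge(1+\eps)(H+ar)$.

Since $B\le\ln N$, \eqref{right} gives $\Pr\{c>x\}\ge(1-o(1))/(x-B)$ uniformly for $x\ge t$. The function $1-e^{-a\ell(x/t)}$ is nondecreasing and vanishes for $x\le t$. Integrating over its level sets gives
\begin{equation*}
K\,\E[1-e^{-a\ell(c/t)}]\ge(1-o(1))G_t(a).
\end{equation*}
Chernoff's bound then yields, eventually,
\begin{align*}
\Pr\Big\{\sum_k\ell(c_k/t)\le r\Big\}&\le e^{ar-(1-o(1))G_t(a)}\\
&\le e^{-(1+\eps/2)H}.
\end{align*}
By \eqref{feas} and \eqref{rule}, w.h.p.\ $\xi_\ell\ge t/(1+\kappa)$.

\subsection{Upper Bound}
\emph{Case 1: $K=o(H)$.} Here $B\ge\ln\alpha-\ln\ln\alpha$ eventually. Theorem~\ref{second} and \eqref{taulow} give $\xi_\ell\le\xi_{\rm all}\le(1+\op(1))\tau$.

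In the remaining cases $H=O(K)$. Then $K\ge P$ eventually, so $B=\ln N$.

\emph{Case 2: $r=o(H)$.} By Proposition~\ref{expl}(c), $t_0=B+K/H\sim\tau$. Let $\varphi$ equal one up to $(1+\eps)t_0$ and fall linearly to zero at $(1+2\eps)t_0$. Its Lipschitz constant is at most $H/(\eps K)$. The quantity $(1+\eps)t_0-B$ tends to infinity and is at least $(1+\eps)K/H$. By \eqref{right}, $\bar\varphi\to1$ and
\begin{equation*}
\ln W\le-K\ln\bar\varphi\le(1+o(1))H/(1+\eps).
\end{equation*}
Theorem~\ref{ach} with $\mathcal B=[0,(1+2\eps)t_0]^K$ gives $\xi_\ell\le(1+2\eps)t_0$ w.h.p.

\emph{Case 3: $H=O(r)$.} Put $t_1=(1+\eps)\tau$ and $t_2=(1+\eps)t_1$. Choose a $1/(\eps t_1)$-Lipschitz function $f$ with
\begin{equation*}
\ell(x/t_2)\le f(x)\le\ell(x/t_1).
\end{equation*}
A linear ramp works for $\ell_\ns$, and $f(x)=\ell(x/t_1)$ works for $\ell_\ws$. Define the concave function $\Lambda(a)=-K\ln\E e^{-af(c)}$.

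We have $t_1-B\ge\eps\tau\to\infty$, so $\Pr\{f(c)>0\}\to0$. Using \eqref{right} and level sets as above gives $\Lambda(a)\le(1+o(1))G_{t_1}(a)$, uniformly in $a$. By \eqref{tau} and \eqref{scale}, $G_{t_1}(a)\le(H+ar)/(1+\eps)$. With $\eps_1=\eps/4$, we eventually have
\begin{equation}\label{Lam}
\Lambda(a)\le(1-2\eps_1)(H+ar)\qquad\text{for all }a\ge0 .
\end{equation}

Let $a$ be the smallest nonnegative number with $\Lambda'(a)\le(1-\eps_1)r$. It exists by \eqref{Lam}. If $a>0$, equality holds, and concavity gives $(1-\eps_1)ar\le\Lambda(a)$. In either case $ar\le H/\eps_1$.

Take $\varphi=e^{-af}$. Then $\bar\varphi\to1$. By \eqref{taulow}, $1/t_1=O(r/K)$, so the Lipschitz constant of $\varphi$ is at most $a/(\eps t_1)=O(H/K)$. Put $S(\bm x)=\sum_kf(x_k)$ and
\begin{equation*}
\mathcal B=\{\bm x:|S(\bm x)-\Lambda'(a)|\le\eps_1r\}.
\end{equation*}
Under the law of $\bm c$ tilted by $W$, $S$ is a sum of independent $[0,1]$-valued variables with mean $\Lambda'(a)\le r$. Its variance is thus at most $r$. Since $r\to\infty$, Chebyshev's inequality gives $\E[W\bm 1_{\mathcal B}]\to1$.

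If $a=0$, then $W=1$. If $a>0$, then $S\ge(1-2\eps_1)r$ on $\mathcal B$, and \eqref{Lam} gives
\begin{equation*}
\ln W=\Lambda(a)-aS\le(1-2\eps_1)H\quad\text{on }\mathcal B.
\end{equation*}
So Theorem~\ref{ach} applies. On $\mathcal B$ we also have $\sum_k\ell(x_k/t_2)\le S\le r$. By \eqref{feas}, w.h.p.\ $\xi_\ell\le t_2=(1+\eps)^2\tau$.

Letting $\eps\downarrow0$ in the lower and upper bounds proves the theorem.

\end{document}
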